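\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}

\title{Confidence Without Labels: Consistency and Exact Error of the Hard-Margin Separator through Pattern Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the margin on unlabeled data is a standard way to look for a low-density decision boundary. Ben-David, Lu, P\'al and Sot\'akov\'a (2009) proved that it is consistent on the line and asked whether this remains true in higher dimensions. We show that it does: in every dimension, for a continuous density, the maximum-margin hyperplane converges almost surely to the minimum-density hyperplane. We treat margin maximization as selection among finitely many patterns, decided by a race between exponential variables. This view parallels a recent analysis of reinforcement learning with internal feedback, and it also gives the exact error. In fixed dimension the error is asymptotically Gaussian at the scale $(\log n)^{-1/2}$. For a high-dimensional mixture of two Gaussians with means $\pm\mu u$, the squared sine of the error is asymptotic to $\min\{1,1/(\mu^2\log(n/d))\}$. Consequently, entropy minimization can recover the clusters with small weights and lose them entirely with large weights.
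\end{abstract}

\section{Introduction}

Many methods learn from unlabeled data by making a classifier as confident as possible. Examples include transductive support vector machines \cite{joachims}, maximum margin clustering \cite{xu} and entropy minimization \cite{grandvalet}. They share a justification: classes should be separated by regions of low density, and a boundary far from every sample point should lie in such a region.

Ben-David, Lu, P\'al and Sot\'akov\'a \cite{bdlps} made the second claim precise. Their \emph{hard-margin algorithm} returns the homogeneous hyperplane with the widest sample-free margin. It is \emph{consistent} if it converges to the hyperplane over which the density has the smallest integral. They proved consistency of the one-dimensional version, which returns the midpoint of the largest gap. The higher-dimensional case is the first open question of their paper. Later work \cite{pavlidis} records the same gap, and we know of no resolution.

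Our approach parallels that of Chen, Li and Zou \cite{clz}, who study language models trained on their own confidence. They model training as selection among reasoning patterns with fixed success rates. Run to the end, a confidence reward selects the pattern with the most extreme score. When there are many patterns, the winner is decided by a comparison of exponential variables, which is barely affected by a small advantage in the bulk of the population. A similar picture holds for linear separators. Our patterns are the labelings of the sample by hyperplanes, and their scores are their margins.

Our contributions are the following.
\begin{itemize}
\item We answer the question of \cite{bdlps}. The hard-margin algorithm is almost surely consistent in every dimension, with no smoothness assumption beyond continuity (Theorem~\ref{th:cons}).
\item We find its limit law. Under a nondegeneracy condition, the error multiplied by $\sqrt{\log n}$ converges to an explicit Gaussian (Theorem~\ref{th:clt}).
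\item For high-dimensional Gaussian mixtures we find the exact error and a phase transition at $\mu^2\log(n/d)=1$ (Theorem~\ref{th:hd}). This gives an exponential gap in sample size between entropy minimization with small and with large weights (Corollary~\ref{cor:fall}).
\end{itemize}

\section{Related Works}

\textbf{Low-Density Separation.} For $d\ge2$, consistency was known for a soft-margin algorithm that counts the points in slabs of width much larger than $n^{-1/2}$ \cite{bdlps}. The hard margin typically has order $(\log n)/n$, where that uniform convergence argument does not apply. Pavlidis, Hofmeyr and Tasoulis \cite{pavlidis} show that, on a fixed sample, the minimum-density hyperplane of a kernel estimate tends to the maximum-margin hyperplane as the bandwidth vanishes. That result does not address the population density. Unsupervised margin maximization has also been studied by the non-rigorous replica method \cite{biehl,mietzner}.

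\medskip\noindent
\textbf{Extremes in Stochastic Geometry.} Maximal spacings are understood for nonuniform densities on the line \cite{barbe} and for translates of a convex body in uniform samples \cite{janson}. The closest results to ours concern the largest inradius in stationary Poisson line and hyperplane tessellations \cite{chenavier,otto}. As in those works, we describe a cell by the constraints that touch its inball. Our problem is not stationary, our subject is the location of the extreme cell, and our dimension may grow.

\medskip\noindent
\textbf{Training on Internal Feedback.} Early gains followed by decline have been observed in entropy minimization \cite{press} and in label-free reinforcement learning \cite{clz,he}. Proposed explanations include pattern selection \cite{clz} and coupling across tasks \cite{ding}. We use the contrast between bulk and extreme from \cite{clz}, but none of its theorems.

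\section{Preliminaries}

\textbf{The Hard-Margin Algorithm.} Let $n\ge d\ge2$, and let $x_1,\dots,x_n\in\R^d$ be independent with density $f$. Write $\B$ for the closed unit ball, $\Sp$ for the unit sphere and $\sigma$ for the uniform probability measure on $\Sp$. For $w\in\Sp$ define
\[
\mar(w)=\min_{i\le n}|w\cdot x_i|,\qquad S(w,\gamma)=\{x:|w\cdot x|<\gamma\},\qquad p(w,\gamma)=\int_{S(w,\gamma)}f .
\]
The algorithm returns a maximizer $\hat w_n$ of $\mar$, and we put $\hat\gamma_n=\mar(\hat w_n)$. Its target is the minimizer of the hyperplane density
\[
g(w)=\int_{w^\perp}f,\qquad g^*=\min_{w\in\Sp}g(w).
\]
The following is the setting of \cite{bdlps}, with the domain taken to be either $\R^d$ or $\B$.

\begin{assumption}\label{as:cont}
Either $f$ is continuous on $\R^d$, or $f$ is continuous on $\B$ and zero outside. The function $g$ is finite and continuous, which is automatic in the second case.
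\end{assumption}

\noindent\textbf{Entropy Minimization.} Let $\operatorname{ent}(t)$ be the entropy of a binary prediction with logit $t$. A linear model with weight vector $\beta w$, where $\beta>0$ and $w\in\Sp$, has total entropy
\[
\mathcal E_\beta(w)=\sum_{i\le n}\operatorname{ent}(\beta\, w\cdot x_i).
\]
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\section{Heuristic Exploration of Margin Maximization}

This section is motivation only, and no proof relies on it.

Hyperplanes label the sample in about $n^{d-1}$ ways. A slab of half-width $\gamma$ around $w^\perp$ is empty with probability about $e^{-2n\gamma g(w)}$. The margin of a labeling near $w$ should therefore be exponential with rate $2ng(w)$. If the margins were independent, the largest would be about $(d-1)\log n/(2ng^*)$. The chance that the winner lies near $w$ would be proportional to the local number of labelings times
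\[
\exp\Big(-(d-1)\log n\cdot\frac{g(w)}{g^*}\Big).
\]
So the race does favor low density, but only with an inverse temperature of order $\log n$. This predicts consistency, with an error of order $(\log n)^{-1/2}$. In high dimension the preference must also overcome the much larger number of uninformative directions, which predicts a threshold.

A proof has two obstacles. The margins are dependent, since any two slabs intersect. Also, the constant $d-1$ must be obtained exactly from both sides, because any constant-factor loss yields only $g(\hat w_n)\le Cg^*+o(1)$.

\section{Theoretical Characterization of the Hard-Margin Separator}

We first set up the pattern framework. We then treat fixed dimension, high dimension and entropy minimization. All proofs are in Appendix~\ref{app}.

\subsection{A Pattern Framework for Linear Separators}

A \emph{pattern} is a vector $y\in\{\pm1\}^n$ such that some $w\in\Sp$ has $y_i\,w\cdot x_i>0$ for all $i$. Its \emph{direction} $w_y$ is the unique maximizer of $\min_i y_i\,w\cdot x_i$ on $\Sp$, and its \emph{margin} $\gamma_y$ is the maximum value. For a function $\phi\ge0$ put $N_n(\phi)=\sum_y\phi(w_y,\gamma_y)$. By Cover's theorem \cite{cover}, almost surely
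\begin{equation}\label{eq:cover}
N_n(1)=2\sum_{k=0}^{d-1}\binom{n-1}{k}.
\end{equation}

Let $I\subset[n]$ with $1\le|I|\le d$. A pair $(w,\gamma)\in\Sp\times(0,\infty)$ is a \emph{candidate supported by $I$} if $|w\cdot x_i|=\gamma$ for $i\in I$ and $w$ is a combination, with positive coefficients, of the vectors $\operatorname{sign}(w\cdot x_i)x_i$, $i\in I$. Let $\nu_k$ be the expected counting measure of the candidates supported by $[k]$. It does not depend on $n$.

\begin{proposition}\label{pr:pat}
Let $f$ be any density. Almost surely, patterns correspond bijectively to candidates whose slab contains no sample point. The pattern of largest margin is unique up to sign, and its direction is $\pm\hat w_n$. Moreover,
\begin{equation}\label{eq:first}
\E N_n(\phi)=\sum_{k=1}^d\binom nk\int\phi\,(1-p)^{n-k}\,d\nu_k .
\end{equation}
With $dw$ denoting surface measure, $\nu_d=J(w,\gamma)\,dw\,d\gamma$, where
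\begin{equation}\label{eq:J}
J(w,\gamma)=\int_{(w^\perp)^d}\Delta(z)\,\one\{0\in\conv z\}\prod_{i=1}^d\big(f(\gamma w+z_i)+f(-\gamma w-z_i)\big)\,dz
\end{equation}
and $\Delta(z)=(d-1)!\vol_{d-1}(\conv\{z_1,\dots,z_d\})$.
\end{proposition}

The factor $(1-p)^{n-k}$ in \eqref{eq:first} is the exact form of the exponential race.

\subsection{The Selected Pattern in Fixed Dimension}

\begin{theorem}[Consistency]\label{th:cons}
Fix $d\ge2$ and let Assumption~\ref{as:cont} hold. Then, almost surely,
\[
g(\hat w_n)\to g^*\qquad\text{and}\qquad \frac{2n\hat\gamma_n}{\log n}\to\frac{d-1}{g^*}\in(0,\infty].
\]
In particular, if $g$ is minimized only at $\pm w^*$, then $|\hat w_n\cdot w^*|\to1$ almost surely.
\end{theorem}

This gives consistency in all three distances of \cite{bdlps}: the angle, the difference of hyperplane densities, and the mass on which the two partitions disagree. The next theorem determines the speed. Parametrize the hemisphere around $w^*$ by $w(h)=\sqrt{1-|h|^2}\,w^*+h$ with $h\perp w^*$, and define $\hat h_n$ by $\pm\hat w_n=w(\hat h_n)$.

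\begin{theorem}[Limit Law]\label{th:clt}
Let $f$ be Lipschitz on $\B$ and zero outside. Suppose that $g^*>0$ is attained only at $\pm w^*$, and that $g(w(h))=g^*+\frac12h^\top Hh+o(|h|^2)$ with $H$ positive definite. Then
\[
\sqrt{\log n}\;\hat h_n\ \Longrightarrow\ N\Big(0,\ \frac{g^*}{d-1}H^{-1}\Big).
\]
\end{theorem}

Asymptotically, halving the error therefore requires raising the sample size to the fourth power.

\subsection{Two Regimes in High Dimension}

Now let $f$ be the density of $\frac12N(\mu u,I_d)+\frac12N(-\mu u,I_d)$, where $u\in\Sp$. We measure the error by $s(w)=1-(w\cdot u)^2$, the squared sine of the angle to $u$.

\begin{theorem}[Exact Error and Phase Transition]\label{th:hd}
Let $d\to\infty$ and $n/d\to\infty$ with $\log n\le\sqrt d$. Let $\mu$ vary in a fixed interval $[0,\mu_0]$, and put
\[
\lambda=\mu^2\log(n/d),\qquad s_*=1/\max\{1,\lambda\}.
\]
Then $s(\hat w_n)/s_*\to1$ in probability. That is,
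\begin{align*}
&\text{(Regime 1)}&&\lambda\ge1:\quad s(\hat w_n)=\frac{1+o_P(1)}{\mu^2\log(n/d)},\\
&\text{(Regime 2)}&&\lambda\le1:\quad \hat w_n\cdot u=o_P(1).
\end{align*}
In both regimes,
\[
2\varphi(\mu)\frac nd\,\hat\gamma_n=\log\frac nd+1-\frac{\mu^2}2+\frac{\log s_*-\lambda s_*}2+o_P(1).
\]
\end{theorem}

The value $s_*$ maximizes $\log s-\lambda s$ on $(0,1]$. The first term measures how many patterns have error $s$, and the second measures their handicap in the race.

\subsection{Theoretical Explanation for Entropy Minimization}

Let $\tilde w_n$ be a top unit eigenvector of $\sum_ix_ix_i^\top$. In the Gaussian mixture, the classifier $w$ with its better sign has accuracy $\Phi(\mu|w\cdot u|)$. Its excess error is $\operatorname{err}(w)=\Phi(\mu)-\Phi(\mu|w\cdot u|)$.

\begin{corollary}[Gain and Collapse]\label{cor:fall}
For almost every sample, the minimizers of $\mathcal E_\beta$ converge to $\pm\tilde w_n$ as $\beta\to0$, and to $\pm\hat w_n$ as $\beta\to\infty$. In the setting of Theorem~\ref{th:hd}:
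\begin{enumerate}
\item If $(d/n)^{1/4}\ll\mu\le(\log(n/d))^{-1/2}$, then $|\tilde w_n\cdot u|\to1$ and $|\hat w_n\cdot u|\to0$ in probability.
\item If $\mu>0$ is fixed, then $\operatorname{err}(\tilde w_n)=O_P(d/n)$, whereas
\[
\operatorname{err}(\hat w_n)=(1+o_P(1))\frac{\varphi(\mu)}{2\mu\log(n/d)}.
\]
\end{enumerate}
\end{corollary}

With small weights the objective averages over the sample. With large weights it is decided by the few points nearest the boundary. This is the contrast between bulk and extreme that \cite{clz} proposed for internal rewards.

\section{Case Studies}

\subsection{A Planar Density}
Let $f(x)=(1+4(x\cdot e_1)^2)/(2\pi)$ on the unit disc. Then $w^*=e_1$ and $g(w(h))=(1+\frac43h^2)/\pi$. Theorem~\ref{th:clt} gives $\sqrt{\log n}\,\hat h_n\Rightarrow N(0,3/8)$. The corresponding standard deviation of $\hat h_n$ is about $0.16$ at $n=10^6$ and about $0.12$ at $n=10^{12}$.

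\subsection{A Gaussian Mixture with Polynomially Many Samples}
Let $n=d^{k+1}$ and $\mu^2=c/\log d$, with $k,c>0$ fixed. Then $\lambda=ck$, so $(\hat w_n\cdot u)^2\to\max\{0,1-1/(ck)\}$. For $c=1/10$, the hard-margin direction is asymptotically orthogonal to $u$ even with $d^{11}$ samples. The small-weight solution already recovers $u$ with $d^{1.01}$ samples.

\section{Conclusions and Limitations}

Margin maximization on unlabeled data finds the minimum-density hyperplane in every dimension, but in regular cases it does so at a logarithmic rate. Our results concern homogeneous hyperplanes, as in \cite{bdlps}, and do not cover affine separators with balance constraints. They describe global optima and not gradient trajectories, and they make no claim about language models. Theorem~\ref{th:hd} leaves open the case of bounded $n/d$.

\begin{thebibliography}{99}
\bibitem{barbe} P.~Barbe. Limiting distribution of the maximal spacing when the density function admits a positive minimum. \emph{Statist. Probab. Lett.}, 1992.
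\bibitem{bdlps} S.~Ben-David, T.~Lu, D.~P\'al and M.~Sot\'akov\'a. Learning low-density separators. \emph{AISTATS}, 2009. arXiv:0805.2891.
\bibitem{biehl} M.~Biehl and A.~Mietzner. Statistical mechanics of unsupervised structure recognition. \emph{J. Phys. A}, 1994.
\bibitem{clz} X.~Chen, T.~Li and D.~Zou. Reshaping reasoning in LLMs: A theoretical analysis of RL training dynamics through pattern selection. arXiv:2506.04695, 2025.
\bibitem{chenavier} N.~Chenavier and R.~Hemsley. Extremes for the inradius in the Poisson line tessellation. \emph{Adv. Appl. Probab.}, 2016.
\bibitem{cs} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 1989.
\bibitem{cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 1965.
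\bibitem{ding} P.~Ding. Collective dynamics of self-reinforcement: How cross-task coupling drives policy collapse in unsupervised RLVR. arXiv:2610.37553, 2026.
\bibitem{gluskin} E.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sb.}, 1989.
\bibitem{grandvalet} Y.~Grandvalet and Y.~Bengio. Semi-supervised learning by entropy minimization. \emph{NIPS}, 2004.
\bibitem{he} B.~He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.
\bibitem{janson} S.~Janson. Maximal spacings in several dimensions. \emph{Ann. Probab.}, 1987.
\bibitem{joachims} T.~Joachims. Transductive inference for text classification using support vector machines. \emph{ICML}, 1999.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mietzner} A.~Mietzner, M.~Opper and W.~Kinzel. Maximal stability in unsupervised learning. \emph{J. Phys. A}, 1995.
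\bibitem{otto} M.~Otto. Extremal behavior of large cells in the Poisson hyperplane mosaic. arXiv:2106.14823, 2021.
\bibitem{pavlidis} N.~Pavlidis, D.~Hofmeyr and S.~Tasoulis. Minimum density hyperplanes. \emph{JMLR}, 2016.
\bibitem{press} O.~Press, R.~Shwartz-Ziv, Y.~LeCun and M.~Bethge. The entropy enigma: Success and failure of entropy minimization. \emph{ICML}, 2024.
\bibitem{sw} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{sidak} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{JASA}, 1967.
\bibitem{talagrand} M.~Talagrand. \emph{Mean Field Models for Spin Glasses}. Springer, 2011.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wendel} J.~Wendel. A problem in geometric probability. \emph{Math. Scand.}, 1962.
\bibitem{xu} L.~Xu, J.~Neufeld, B.~Larson and D.~Schuurmans. Maximum margin clustering. \emph{NIPS}, 2004.
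\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

The letters $c,C$ denote positive constants that may change from line to line. Asymptotic inequalities are asserted for all sufficiently large $n$.

\subsection{Proof of Proposition~\ref{pr:pat}}

\begin{proof}
Almost surely, any $d$ sample points are linearly independent. Given $I$ and signs $\varsigma\in\{\pm1\}^I$, exactly one $v\in\operatorname{span}\{x_i:i\in I\}$ satisfies $v\cdot x_i=\varsigma_i$ on $I$. It has $|v|^2=\varsigma^\top G_I^{-1}\varsigma$, where $G_I$ is the Gram matrix. A candidate with these signs must have $w/\gamma=v$. So $I$ supports at most $2^{|I|}$ candidates, and almost surely no point outside $I$ lies on the boundary of their slabs.

For a pattern $y$, the vector $w_y/\gamma_y$ minimizes $|v|^2$ subject to $y_i\,v\cdot x_i\ge1$ for all $i$. A feasible $v$ is optimal exactly when it is a nonnegative combination of the active vectors $y_ix_i$. By Carath\'eodory's theorem, the combination can be taken positive on a linearly independent set $I$. By the previous paragraph, $I$ is then the whole active set. This proves the bijection, and conditioning on the supporting points gives \eqref{eq:first}.

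The expressions $\varsigma^\top G_I^{-1}\varsigma$ are distinct rational functions of the sample for distinct $(I,\pm\varsigma)$. So there are almost surely no ties, apart from $y$ and $-y$. Clearly $\max\mar=\max_y\gamma_y$.

For $k=d$, sum over $\varsigma$ and replace $x_i$ by $\varsigma_ix_i$. This replaces $f(x)$ by $f(x)+f(-x)$. The new points have the form $\gamma w+z_i$ with $z_i\perp w$, and positivity means that $0$ is interior to $\conv z$. The affine Blaschke--Petkantschin formula \cite[Section 7.2]{sw} states that $dx_1\cdots dx_d=\Delta(z)\,dz\,dw\,d\gamma$. This gives \eqref{eq:J}.
\end{proof}

We record a consequence of Wendel's sign-flipping argument \cite{wendel}. If $0\in\conv z$, then $\Delta(z)=\sum_j|\det(z_i)_{i\ne j}|$. This sum is unchanged when the signs of the $z_i$ are flipped. For almost every $z$, exactly two of the $2^d$ flips put $0$ in the convex hull. Hence, for every even $\psi\ge0$ on $\R^{d-1}$,
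\begin{equation}\label{eq:flip}
\int\Delta(z)\one\{0\in\conv z\}\prod_{i=1}^d\psi(z_i)\,dz=d\,2^{1-d}\int|\det(z_1,\dots,z_{d-1})|\prod_{i=1}^d\psi(z_i)\,dz .
\end{equation}

\subsection{Proof of Theorem~\ref{th:cons}}

We show that some empty slab is wide and that no pattern has a slab of large mass. The two bounds have the same constant.

\begin{proof}
For $R\ge1$, define $p_R$ and $g_R$ from $f_R=f\one_{R\B}$. The function $f_R$ is bounded, compactly supported and continuous off a sphere. By dominated convergence, its integral over $\{w\cdot x=t\}$ is jointly continuous in $(w,t)$. So $g_R$ is continuous, and $p_R(w,\gamma)/(2\gamma)\to g_R(w)$ uniformly as $\gamma\to0$. By Dini's theorem, $g_R\uparrow g$ uniformly. Therefore
\begin{equation}\label{eq:plow}
p(w,\gamma)\ge2\gamma\,(g(w)-o(1))\quad\text{as }\gamma\to0,\text{ uniformly in }w.
\end{equation}
We also have $\sigma\{w:|w\cdot x|<\gamma\}\le C\gamma/|x|$, so $\int(p-p_R)(w,\gamma)\,d\sigma\le C\gamma/R$.

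\emph{Step 1: a wide empty slab exists.} Fix $a>g^*$ and put $r_n=(d-1)\log n/(2an)$. Choose $\delta>0$ with $g^*+3\delta<a$ and $\delta(d-1)/a\le1/5$. Let $U=\{g<g^*+\delta\}$. By Markov's inequality we can fix $R$ so that
\[
U_n=\{w\in U:(p-p_R)(w,r_n)\le2\delta r_n\}
\]
has $\sigma(U_n)\ge\sigma(U)/2>0$. On $U_n$ we have $p(w,r_n)\le2r_n(g^*+3\delta)$. So $np(w,r_n)\le(d-1-2\eta)\log n$ there, for some fixed $\eta>0$. Put
\[
W=\int_{U_n}\one\{\mar(w)\ge r_n\}\,(1-p(w,r_n))^{-n}\,d\sigma(w),\qquad \E W=\sigma(U_n).
\]
Let $q(w,w')$ be the mass of $S(w,r_n)\cap S(w',r_n)$, and let $p,p'$ be the masses of the two slabs. Since $\frac{1-p-p'+q}{(1-p)(1-p')}\le1+(1+o(1))q$,
\[
\operatorname{Var}W\le\iint_{U_n^2}\big(e^{(1+o(1))nq}-1\big)\,d\sigma\,d\sigma .
\]
Let $\theta_n=(\log n)^2/n$. The pairs whose lines meet at an angle below $\theta_n$ have measure $O(\theta_n^{d-1})$. As $q\le p$, they contribute $O(n^{-\eta})$.

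For the other pairs, splitting $f=f_R+(f-f_R)$ gives $q\le Cr_n^2/\theta_n+2\delta r_n$. Thus $nq\le C+\frac15\log n$, and $e^t-1\le te^t$ bounds the integrand by $n^{5/4}q$. Since $f$ is bounded near $0$ and $d\ge2$,
\[
\iint q\,d\sigma\,d\sigma\le\E\min\{1,Cr_n/|x_1|\}^2\le Cr_n^{3/2}\,\E|x_1|^{-3/2}=O(r_n^{3/2}).
\]
These pairs therefore contribute $O(n^{-1/5})$. By Chebyshev's inequality,
\[
\PP(\hat\gamma_n<r_n)\le\PP(W=0)=O(n^{-c}).
\]

\emph{Step 2: no pattern has a slab of large mass.} Fix $\epsilon\in(0,1)$ and put $q_n=(d-1+\epsilon)\log n/n$. Let $E_n$ be the event that, for some $n'\in[n,2n]$, a pattern of $x_1,\dots,x_{n'}$ has slab mass at least $q_n$. Such a pattern is a candidate supported in $[2n]$ whose slab misses $x_1,\dots,x_n$.

We compare with a smaller sample, in the manner of Clarkson and Shor \cite{cs}. Let $m=\lceil n/\log n\rceil$. The ratio $\binom{2n}k/\binom mk$ increases with $k$, so \eqref{eq:first} and \eqref{eq:cover} give
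\[
\PP(E_n)\le\sum_{k=1}^d\binom{2n}k\int_{p\ge q_n}(1-p)^{n-k}d\nu_k
\le\frac{\binom{2n}d}{\binom md}\,e^{-(n-m)q_n}\,\E N_m(1)=O(n^{-\epsilon}\log n).
\]

\emph{Step 3: conclusion.} Apply the Borel--Cantelli lemma to both steps along $n_j=\lceil(1+\epsilon)^j\rceil$. The margin $\hat\gamma_n$ is nonincreasing in $n$. So almost surely, for large $j$ and $n_j\le n\le n_{j+1}$, we have $\hat\gamma_n\ge r_{n_{j+1}}$ and
\[
2r_{n_{j+1}}\big(g(\hat w_n)-o(1)\big)\le p(\hat w_n,r_{n_{j+1}})\le p(\hat w_n,\hat\gamma_n)<q_{n_j}.
\]
Hence $\limsup g(\hat w_n)\le a(1+\epsilon)^2$. Letting $a\downarrow g^*$ and $\epsilon\downarrow0$ along sequences gives $g(\hat w_n)\to g^*$ and $\liminf 2n\hat\gamma_n/\log n\ge(d-1)/g^*$.

If $g^*>0$, then $p(\hat w_n,\hat\gamma_n)\to0$ and \eqref{eq:plow} force $\hat\gamma_n\to0$. Then $2\hat\gamma_n(g^*-o(1))\le q_{n_j}$ gives the matching upper bound. The last claim follows from compactness of $\Sp$ and continuity of $g$.
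\end{proof}

\subsection{Proof of Theorem~\ref{th:clt}}

We compute the intensity of the leading patterns. We then show that the chance that such a pattern wins depends asymptotically only on its margin.

\begin{proof}
Put $\ell=\log n$ and $b_n=(d-1)(\ell-\frac12\log\ell)$. On the hemisphere $w\cdot w^*>0$ use the coordinates
\[
\xi=\sqrt\ell\,h,\qquad t=2ng^*\gamma-b_n .
\]
Let $(\hat\xi,\hat t)$ be the coordinates of the winner, and let $\mathcal N$ be the claimed limit law. Fix $t_0>0$, and let $\gamma_0$ be the margin with $t=-t_0$. Put $\bar\gamma=d\ell/(2ng^*)$ and
\[
\mathcal W=\{(w,\gamma):w\cdot w^*>0,\ \gamma_0\le\gamma\le\bar\gamma\}.
\]
By Theorem~\ref{th:cons}, $\PP(\hat\gamma_n>\bar\gamma)\to0$. The Lipschitz condition gives $p(w,\gamma)=2\gamma g(w)+O(\gamma^2)$. So $(1-p)^{n-k}=(1+o(1))e^{-(b_n+t)g(w)/g^*}$ uniformly on $\mathcal W$, for $k\le d$.

\emph{Step 1: the intensity.} For a candidate, $\gamma w$ is a convex combination of the signed supporting points. If $\gamma\le\bar\gamma$, one of these points is within $d\bar\gamma$ of the span of the others. Hence $\nu_k(\mathcal W)=O(\bar\gamma)$. The expected number of patterns in $\mathcal W$ with fewer than $d$ supporting points is thus $O(n^{d-1}\bar\gamma e^{-b_n})=o(1)$.

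The remaining patterns have intensity $\Lambda_n=\binom nd(1-p)^{n-d}\one_{\mathcal W}\,\nu_d$. The function $J$ is bounded, and it is continuous at $(w^*,0)$. Also $J(w^*,0)>0$, by \eqref{eq:flip} and $g^*>0$. In the coordinates $(\xi,t)$, the density of $\Lambda_n$ on $\mathcal W$ is
\[
(1+o(1))\frac{J(w,\gamma)}{2g^*d!\sqrt{1-|h|^2}}\exp\Big(-t-(b_n+t)\frac{g(w)-g^*}{g^*}\Big).
\]
The last term in the exponent converges pointwise to $-(d-1)\xi^\top H\xi/(2g^*)$. Since $g-g^*\ge c|h|^2$, the density is at most $Ce^{-t-c|\xi|^2}$ for $|h|\le1/2$, and the region $|h|>1/2$ has mass $O(n^{-c})$. By dominated convergence,
\begin{equation}\label{eq:tv}
\Lambda_n\to\mathcal N(d\xi)\otimes\kappa e^{-t}\one\{t\ge-t_0\}\,dt\quad\text{in total variation,}
\end{equation}
where $\kappa>0$ does not depend on $t_0$.

\emph{Step 2: leading patterns are isolated.} Let $\theta=\ell^3/n$. Call a pattern in $\mathcal W$ \emph{crowded} if another pattern of margin at least $\gamma_0$ has its direction within distance $\theta$. Two such patterns disagree on a point of $\B$, so their directions are at least $2\gamma_0$ apart.

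Fix a maximal $1/n$-separated subset of $\Sp$. A crowded pattern gives a pair $(a,a')$ of its points with $\gamma_0\le|a-a'|\le2\theta$, both of margin at least $\gamma'=\gamma_0-1/n$. Distinct patterns give distinct $a$. There are $n^{d-1}\ell^{O(1)}$ pairs at such distances.

Write $a'=a\cos\omega+e\sin\omega$ with $e\in\Sp\cap a^\perp$, so that $\tan\omega\ge\gamma_0$. For $z\in a^\perp\cap\B$, the line $z+\R a$ meets $S(a,\gamma')$ in an interval of length $2\gamma'$. It meets $S(a',\gamma')$ in an interval at least as long, whose center is shifted by $|e\cdot z|\tan\omega=O(\theta)$. So $S(a',\gamma')\setminus S(a,\gamma')$ has mass at least
\[
\gamma_0\Big(\int_{a^\perp}|e\cdot z|f(z)\,dz-O(\theta)\Big)\ge c\gamma_0 .
\]
The last step uses that $f$ is bounded and $g(a)\ge g^*>0$. Both slabs are therefore empty with probability $O(e^{-b_n}n^{-c})$. Hence the expected number of crowded patterns is $o(1)$.

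\emph{Step 3: a coupling.} Let $|\Lambda_n|$ denote the total mass, which tends to $\kappa e^{t_0}$. Draw $(w,\gamma)$ from $\Lambda_n/|\Lambda_n|$. Draw its supporting points $x_i'=\pm(\gamma w+z_i)$, $i\le d$, from the conditional law given by the integrand of \eqref{eq:J}. Independently, draw an ordinary sample $D=(x_1,\dots,x_n)$.

For $i>d$, put $x_i'=x_i$ if $x_i\notin S(w,\gamma)$. Otherwise draw $x_i'$ afresh from $f$ conditioned to avoid this slab. Let $D'=(x_1',\dots,x_n')$. The conditioning that proves \eqref{eq:first} shows, for Borel $B\subset\mathcal W$, that
\begin{equation}\label{eq:palm}
\PP(\text{the winner lies in }B)=|\Lambda_n|\;\PP\big((w,\gamma)\in B,\ \hat\gamma(D')\le\gamma\big)+o(1).
\end{equation}
Together with Step 2, it also shows that $(w,\gamma)$ is crowded in $D'$ with probability $o(1)$. We claim that $D'$ can be replaced by $D$ in \eqref{eq:palm}.

Suppose first that $\hat\gamma(D')\le\gamma<\hat\gamma(D)$. Then some new point $x$ satisfies $|\hat w(D)\cdot x|\le\bar\gamma$. The fresh points have expected number $O(\ell)$ and bounded conditional density, so one of them does so with probability $O(\ell\bar\gamma)$. Now consider the supporting points. By \eqref{eq:tv} and independence, with probability $1-o(1)$ we have $J(w,\gamma)\ge c$ and $|w\pm\hat w(D)|>\theta$. Each $z_i$ then has bounded conditional density on $w^\perp\cap\B$. So $|\hat w(D)\cdot z_i|\le2\bar\gamma$ has conditional probability $O(\bar\gamma/\theta)=o(1)$.

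Suppose next that $\hat\gamma(D)\le\gamma<\hat\gamma(D')$. Then some removed point $x$ satisfies $|\hat w(D')\cdot x|\le\bar\gamma$. The points $x_1,\dots,x_d$ are independent of $D'$ and do so with probability $O(\bar\gamma)$. For $i>d$, the point $x_i'$ has the same law whether or not it was redrawn. So, given $(w,\gamma,D')$, the law of $x_i$ restricted to $S(w,\gamma)$ still has density $f$. Unless $(w,\gamma)$ is crowded, $|w\pm\hat w(D')|>\theta$, and the two slabs intersect in mass $O(\bar\gamma^2/\theta)$. The probability is then $O(n\bar\gamma^2/\theta)=o(1)$. This proves the claim.

\emph{Step 4: conclusion.} Let $F_n(t)=\PP(\hat t\le t)$. Since $D$ is independent of $(w,\gamma)$, equations \eqref{eq:tv} and \eqref{eq:palm} give, for Borel $A$,
\[
\PP(\hat\xi\in A,\ \hat t\ge-t_0)=\mathcal N(A)\int_{-t_0}^\infty\kappa F_n(t)e^{-t}dt+o(1).
\]
Taking $A$ to be the whole space shows that the integral equals $\PP(\hat t\ge-t_0)+o(1)$. The integral is also at least $\kappa e^{t_0}F_n(-t_0)$. Therefore
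\[
|\PP(\hat\xi\in A)-\mathcal N(A)|\le F_n(-t_0)+o(1)\le e^{-t_0}/\kappa+o(1).
\]
Letting $t_0\to\infty$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hd}}

We fix a margin $\gamma_0$ near the predicted maximum. Lemma~\ref{lem:up} shows that patterns with the wrong error do not reach it. Lemmas~\ref{lem:count}--\ref{lem:mart} show that some pattern does.

Put $\alpha=n/d$ and $L=\log\alpha$. For a fixed real $\eta$ define
\[
T=L+1-\frac{\mu^2}2+\frac{\log s_*-\lambda s_*}2-\eta,\qquad \gamma_0=\frac{T}{2\alpha\varphi(\mu)} .
\]
Constants now depend only on $\mu_0$ and $\eta$. We have $\lambda s_*\le1$ and $1/s_*=O(L)$. So $T=L+O(\log L)$ and $\gamma_0\asymp L/\alpha$. Also $\binom nd=e^{d(L+1)+o(d)}$.

The ratio of $f$ to the standard Gaussian density is $e^{-\mu^2/2}\cosh(\mu\,u\cdot x)$. The density of $w\cdot x_1$ at a small $t$ is $\varphi(\mu)e^{\mu^2s(w)/2}(1+O(t^2))$. Hence, uniformly for $\gamma\le2\gamma_0$ and $k\le2d$,
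\begin{equation}\label{eq:p}
\alpha\,p(w,\gamma)=\frac\gamma{\gamma_0}\,Te^{\mu^2s(w)/2}+o(1),\qquad(1-p)^{n-k}=e^{-np+o(d)} .
\end{equation}
Under $\sigma$, the variable $s$ has the beta density
\begin{equation}\label{eq:beta}
s^{(d-3)/2}(1-s)^{-1/2}/B_d,\qquad 2/d\le B_d\le2 .
\end{equation}

\begin{lemma}\label{lem:up}
Let $\epsilon\in[0,1)$ and $c_\epsilon=\frac12\min_{z=1\pm\epsilon}(z-1-\log z)$. The expected number of patterns with $\gamma_y\ge\gamma_0$ and $|s(w_y)/s_*-1|\ge\epsilon$ is at most $e^{(\eta-c_\epsilon)d+o(d)}$.
\end{lemma}

\begin{proof}
We compare with a sample of size $2d$, which has at most $4^d\le(2d+1)\binom{2d}d$ patterns. By \eqref{eq:first} and \eqref{eq:p}, the patterns with margin above $2\gamma_0$ have expected number at most
\[
\frac{\binom nd}{\binom{2d}d}\,4^d\,\sup_w(1-p(w,2\gamma_0))^{n-2d}\le e^{d(L+1-2T)+o(d)},
\]
which is negligible.

For margins in $[\gamma_0,2\gamma_0]$, we change the law of the supporting points in \eqref{eq:first} to the standard Gaussian, with expectation $\E_0$. For a support $I$ of size $k$, this costs a factor of at most $\exp(-k\mu^2/2+\mu\sum_{i\in I}|u\cdot x_i|)$. Under $\E_0$, and given its support, such a candidate is a pattern of a sample of size $2d$ with probability at least $(1-2\gamma_0)^{2d}=e^{-o(d)}$.

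Let $X$ be the $2d\times d$ matrix of that sample. Splitting $u$ along $w$ and $w^\perp$ gives
\[
\sum_{i\in I}|u\cdot x_i|\le2\gamma_0d+\sqrt{s(w)d}\,\|X\|.
\]
The quantity $e^{-k\mu^2/2}\binom nk/\binom{2d}k$ increases in $k\le d$, since consecutive ratios are at least $\alpha e^{-\mu_0^2/2}/2$. Put $\psi(w)=\one\{|s(w)/s_*-1|\ge\epsilon\}e^{-np(w,\gamma_0)}$. The expected number is then at most
\[
e^{-d\mu^2/2+o(d)}\,\frac{\binom nd}{\binom{2d}d}\;\E_0\sum_{y\text{ pattern of }X}\psi(w_y)\,e^{\mu\sqrt{s(w_y)d}\,\|X\|}.
\]

Rotating the sample preserves its law and $\|X\|$. So we may replace each $w_y$ by an independent uniform direction. Gaussian concentration and $\E_0\|X\|\le3\sqrt d$ give $\E_0e^{t\|X\|}\le e^{3t\sqrt d+t^2/2}$ for $t\ge0$ (see \cite{lt,vershynin}). For $t=\mu\sqrt{sd}$ this exponent is $o(d)(1+\lambda s)$, because $\mu^2s=\lambda s/L$. By \eqref{eq:p},
\[
\alpha p(w,\gamma_0)\ge T+(1-o(1))\lambda s/2-o(1).
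\]
The bound becomes
\[
\int_{|s/s_*-1|\ge\epsilon}\exp\Big(\frac d2\big[2\eta-\log s_*+\lambda s_*-(1-o(1))\lambda s+o(1)\big]\Big)d\sigma .
\]

Put $z=s/s_*$. Then $\lambda s_*(1-z)\le1-z$, since either $\lambda s_*=1$, or $\lambda s_*<1$ and $z\le1$. By \eqref{eq:beta}, the integral is at most
\[
\sup_{z>0,\ |z-1|\ge\epsilon}\exp\Big(\frac d2\big[2\eta+(1-3/d)\log z+1-(1-o(1))z+o(1)\big]\Big)=e^{(\eta-c_\epsilon)d+o(d)}.\qedhere
\]
\end{proof}

From now on $\eta>0$. Let
\[
\mathcal G=\{w\in\Sp:s(w)\le s_*,\ \mar(w)\ge\gamma_0\},
\]
and let $N$ be the number of patterns with $w_y\in\mathcal G$. Let $\Omega$ be the event that $|x_i|\le3\sqrt d$ for all $i$. Each point violates this bound with probability at most $e^{-d}$.

\begin{lemma}\label{lem:count}
$\E[N\one_\Omega]\ge e^{\eta d-o(d)}$.
\end{lemma}

\begin{proof}
Count only the patterns with $d$ supporting points, with $\gamma\in[\gamma_0,\gamma_0+1/n]$, and with all $|z_i|\le2\sqrt d$ in \eqref{eq:J}. Bound $f$ below by $e^{-\mu^2/2}$ times the standard Gaussian density, and apply \eqref{eq:flip}.

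For a standard Gaussian matrix of order $d-1$, we have $\E|\det|=\prod_{j<d}\E\chi_j=2(2\pi)^{(d-1)/2}/\operatorname{area}(\Sp)$. The absolute determinant is $\prod_{i<d}|z_i|$ times a function of the directions. So the restriction on the norms costs the factor $\PP(\chi_d\le2\sqrt d)^{d-1}\PP(\chi_{d-1}\le2\sqrt d)=1-o(1)$. The restricted measure $\nu_d$ is therefore at least
\[
(1-o(1))\,4d\,\varphi(0)\,e^{-d(\mu^2+\gamma^2)/2}\,d\sigma\,d\gamma .
\]

The other points avoid the slab and satisfy the norm bound with probability at least $(1-p-e^{-d})^{n-d}=e^{-np+o(d)}$. Since $\mu^2s_*\le1/L$, equation \eqref{eq:p} gives $\alpha p\le T+\lambda s_*/2+o(1)$ when $s\le s_*$. By \eqref{eq:beta}, $\sigma\{s\le s_*\}\ge s_*^{d/2}/d$. Multiplying these bounds and using $\log n=o(d)$, we get
\[
\frac1d\log\E[N\one_\Omega]\ge L+1-\frac{\mu^2}2+\frac{\log s_*}2-T-\frac{\lambda s_*}2-o(1)=\eta-o(1).\qedhere
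\]
\end{proof}

Next we show that these patterns are spread out. Put $\theta=L^4/\alpha$ and
\[
Z=\vol(\mathcal G+\theta\B)/\vol(\theta\B).
\]

\begin{lemma}\label{lem:spread}
$\E Z\ge e^{\eta d-o(d)}$.
\end{lemma}

\begin{proof}
Work on $\Omega$. Consider the symmetric convex set
\[
K=\{v\in\R^d:\ |v\cdot x_i|<1\text{ for }i\le n,\ \ \sqrt d\,|v_j|<1\text{ for }j\le d\}\subset\B .
\]
Let $Q=N(0,r^2I_d)$ with $r=1/(6\sqrt{dL})$. Each of the $n+d$ slabs defining $K$ has $Q$-measure at least $1-\alpha^{-2}$. \v Sid\'ak's inequality \cite{sidak} says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $Q(K)\ge e^{-o(d)}$. Bounding the density of $Q$ by its maximum, as in \cite{gluskin}, gives
\begin{equation}\label{eq:volK}
\vol K\ge(c/\sqrt L)^d\vol\B .
\end{equation}
The sets $w_y+\gamma_0K$ with $w_y\in\mathcal G$ are disjoint, because every point of such a set has sign vector $y$.

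\emph{Short distances.} Let $\theta_1=L^{1/4}/\alpha$. We argue as in the proof of the dual Sudakov inequality \cite{lt}. By symmetry of $K$, we have $Q(a+K)\ge e^{-|a|^2/(2r^2)}Q(K)$. If $|w_y-w|\le\theta_1$, then $a=(w_y-w)/\gamma_0$ has $|a|^2/r^2=O(dL^{-1/2})$. These translates of $K$ are disjoint, and each has $Q$-measure $e^{-o(d)}$. So any ball of radius $\theta_1$ contains at most $e^{o(d)}$ directions $w_y\in\mathcal G$. This bound is deterministic on $\Omega$.

\emph{Intermediate distances.} Call $w_y\in\mathcal G$ \emph{crowded} if some $w'\in\mathcal G$ has $\theta_1<|w_y-w'|\le2\theta$. Let $N'$ be the number of crowded patterns. Let $\mathcal P_0$ be the set of $(a,b)\in\R^{2d}$ such that $|a|$ and $|b|$ are within $1/\alpha$ of $1$ and $\theta_1/2\le|a-b|\le3\theta$. Let $\mathcal P\subset\mathcal P_0$ consist of the pairs with $|a\cdot x_i|,|b\cdot x_i|\ge\gamma_0-1/\alpha$ for all $i$.

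Each crowded pattern gives a subset $(w_y+K/\alpha)\times(w'+K/\alpha)$ of $\mathcal P$, and these subsets are disjoint. Thus
\[
N'\vol(K/\alpha)^2\le\vol\mathcal P .
\]

Fix $(a,b)\in\mathcal P_0$, with normalizations $\bar a,\bar b\in\Sp$. Then $\theta_1/3\le|\bar a-\bar b|\le4\theta$. Membership in $\mathcal P$ requires that $S(\bar a,\gamma')$ and $S(\bar b,\gamma')$ be empty, where $\gamma'=\gamma_0-2/\alpha$. In the plane spanned by $a$ and $b$, the projected density is at least $c$ on the unit disc. The part of this disc in the second slab but not the first has area at least $c\min\{\gamma',\theta_1\}=c\theta_1$. By \eqref{eq:p}, the union of the slabs has mass at least $(T-C+cL^{1/4})/\alpha$. Since $\vol\mathcal P_0\le(6\theta)^d(\vol\B)^2$, Fubini's theorem and \eqref{eq:volK} give
\[
\E[N'\one_\Omega]\le\big(C\theta\alpha^2L\,e^{-T-cL^{1/4}}\big)^d=\big(L^{O(1)}e^{-cL^{1/4}}\big)^d\to0 .
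\]

Finally, choose a maximal family of uncrowded directions at mutual distances greater than $2\theta$. Its size is at most $Z$. Every uncrowded direction lies within $2\theta$ of a member, hence within $\theta_1$ of it. So $Z\ge e^{-o(d)}(N-N')$ on $\Omega$, and Lemma~\ref{lem:count} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mart}
$\PP(\mathcal G\ne\emptyset)\to1$.
\end{lemma}

\begin{proof}
We expose one constraint at a time, a device familiar from the perceptron model \cite{talagrand}. Let $\mathcal F_k$ be generated by $x_1,\dots,x_k$, and put $M_k=\E[Z\mid\mathcal F_k]$. Let $\tau$ be the first $k$ with $M_k<e^{\eta d/2}$, or $\tau=n$ if there is none. All statements about step $k\ge1$ are made on the event $\{k\le\tau\}\in\mathcal F_{k-1}$.

\emph{The effect of one point.} Define $\mathcal G_k\supset\mathcal G$ and $Z_k\ge Z$ by omitting $x_k$ from the sample. Put $M_k'=\E[Z_k\mid\mathcal F_{k-1}]$, so that $M_k'\ge M_{k-1}\ge e^{\eta d/2}$. For $a\in\mathcal G_k+\theta\B$, let $\Pi_k(a)$ be the lexicographically first nearest point of the compact set $\mathcal G_k$. Define an $\mathcal F_{k-1}$-measurable probability measure on $\Sp$ by
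\[
\pi_k(B)=\frac{\E[\vol\{a\in\mathcal G_k+\theta\B:\Pi_k(a)\in B\}\mid\mathcal F_{k-1}]}{M_k'\vol(\theta\B)} .
\]
Put $\xi_k=\pi_k\{w:|w\cdot x_k|<\gamma_0\}$. If $|\Pi_k(a)\cdot x_k|\ge\gamma_0$, then $a\in\mathcal G+\theta\B$. Since $\mathcal G_k$ does not depend on $x_k$, it follows that
\begin{equation}\label{eq:inc}
M_k=M_k'(1-\zeta_k)\ \text{ with }0\le\zeta_k\le\xi_k,\qquad M_{k-1}=M_k'(1-\bar\zeta_k),
\end{equation}
where $\bar\zeta_k=\E[\zeta_k\mid\mathcal F_{k-1}]$.

\emph{Moments of $\xi_k$.} Let $\rho=L^3/\alpha$. As $|a-\Pi_k(a)|\le\theta$, every ball of radius $2\rho$ has $\pi_k$-mass at most
\[
(1+2\rho/\theta)^d/M_k'\le e^{-\eta d/3}.
\]
The unit vectors within $\rho$ of a subspace of dimension below $j$ can be covered by $(3/\rho)^j\le\alpha^j$ such balls.

Draw $w_1,\dots,w_j$ independently from $\pi_k$. Except with probability $j\alpha^je^{-\eta d/3}$, each $w_i$ is at distance at least $\rho$ from the span of its predecessors. In that case, condition on the mixture component of $x_k$ and on its earlier inner products. Then $w_i\cdot x_k$ is Gaussian with standard deviation at least $\rho$, and with standard deviation $1$ when $i=1$. Therefore
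\[
\E[\xi_k^j\mid\mathcal F_{k-1}]\le\gamma_0(\gamma_0/\rho)^{j-1}+j\alpha^je^{-\eta d/3}.
\]
Here $n\gamma_0=O(dL)$, $\gamma_0/\rho=O(L^{-2})$ and $\log\alpha\le\log n\le\sqrt d$. Taking $j=2$ gives $\E\sum_{k\le\tau}\xi_k^2=o(d)$. Taking $j=\lceil\log d\rceil$ gives
\[
\PP\big(\xi_k>\tfrac12\text{ for some }k\le\tau\big)\le O(dL)\,(C/L^2)^{j-1}+nj(2\alpha)^je^{-\eta d/3}=o(1).
\]

\emph{Conclusion.} The martingale sum $\sum_{k\le\tau}(\zeta_k-\bar\zeta_k)$ has variance $o(d)$. So with probability $1-o(1)$, all $\zeta_k$ with $k\le\tau$ are at most $1/2$, and both this sum and $\sum_{k\le\tau}\zeta_k^2$ are at most $\eta d/8$. On this event, \eqref{eq:inc} gives
\[
\log\frac{M_\tau}{M_0}=\sum_{k\le\tau}\log\frac{1-\zeta_k}{1-\bar\zeta_k}\ge-\sum_{k\le\tau}\big(\zeta_k-\bar\zeta_k+\zeta_k^2\big)\ge-\frac{\eta d}4 .
\]
By Lemma~\ref{lem:spread}, $M_\tau>e^{\eta d/2}$. Hence $\tau=n$ and $Z=M_n>0$.
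\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hd}]
Fix $\epsilon\in(0,1)$ and $0<\eta<c_\epsilon$. By Lemma~\ref{lem:mart}, $\hat\gamma_n\ge\gamma_0$ with probability $1-o(1)$. By Lemma~\ref{lem:up} and Markov's inequality, with probability $1-o(1)$ every pattern of margin at least $\gamma_0$ has $|s/s_*-1|<\epsilon$. This proves $s(\hat w_n)/s_*\to1$.

The lower bound on the margin is Lemma~\ref{lem:mart} with arbitrary $\eta>0$. The upper bound is Lemma~\ref{lem:up} with $\epsilon=0$ and arbitrary $\eta<0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fall}}

\begin{proof}
We have $\operatorname{ent}(t)=\log2-t^2/8+O(t^4)$ and $\log\operatorname{ent}(t)=-|t|+O(\log(2+|t|))$. So for a fixed sample, uniformly on $\Sp$,
\[
\frac{n\log2-\mathcal E_\beta(w)}{\beta^2}\to\frac18\sum_i(w\cdot x_i)^2\quad(\beta\to0),\qquad
-\frac{\log\mathcal E_\beta(w)}\beta\to\mar(w)\quad(\beta\to\infty).
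\]
Almost surely, each limit has a unique maximizer up to sign. This gives the first claim. The second limit is the analogue of the small-bandwidth limit in \cite{pavlidis}.

The mixture is sub-Gaussian with covariance $I_d+\mu^2uu^\top$. Its sample second-moment matrix has operator-norm error $O_P(\sqrt{d/n})$. The Davis--Kahan theorem bounds the sine of the eigenvector error by twice this error divided by the eigengap $\mu^2$ \cite[Chapter 4]{vershynin}. Hence $s(\tilde w_n)=O_P(d/(n\mu^4))$.

Part 1 follows from this bound and Regime 2 of Theorem~\ref{th:hd}. For fixed $\mu>0$ we have $\operatorname{err}(w)=(\frac12+o(1))\mu\varphi(\mu)s(w)$ as $s(w)\to0$. Part 2 follows from the same bound and Regime 1.
\end{proof}

\end{document}
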